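\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\def\G{\mathcal{G}}
\def\E{\mathcal{E}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\TT{\mathbb{T}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\eps{\varepsilon}
\def\trel{t_{\mathrm{rel}}}
\def\tmix{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[The Glauber chain for tree motifs]{Mixing times of the Glauber chain\\ for tree motifs in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyu, M\'emoli and Sivakoff bounded the mixing time of the Glauber chain for homomorphisms from a tree motif into a network, under a contraction condition that fails for sparse networks. We remove the condition. Our bound involves the spectral gap of a random walk on the network and a combinatorial parameter of the motif, its folding width. The dependence on the width is necessary: a family of $k$-node tree motifs mixes in polynomial time on every regular network if and only if its folding width is $O(\log k)$. For the $k$-chain on a connected non-bipartite $d$-regular graph without four-cycles, $d\ge3$, we determine the total variation mixing time up to constants depending on $d$. It is $k^{3}(k+t_G)$, where $t_G$ is the mixing time of simple random walk. For these graphs this lowers the $O(k^{5})$ bound of Dyer, Goldberg and Jerrum to the optimal order $k^{4}$.
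\end{abstract}

\maketitle

\section{Introduction}

A large network is usually examined through small random pieces of it. When the network is sparse, the pieces must be connected in order to carry information. Lyu, M\'emoli and Sivakoff \cite{LMS} proposed to obtain such pieces by \textit{motif sampling}, that is, by drawing a random homomorphism from a $k$-node template $F$ into the network $\G$. They gave two Markov chains for this task. The \textit{pivot chain} moves one node of $F$ by a random walk and then redraws all the others. The \textit{Glauber chain} redraws a single node. Its steps are cheaper, and it is the chain used for the Facebook experiments in \cite{LMS}.

The guarantees for the two chains are quite different. The pivot chain mixes as fast as its underlying random walk \cite[Thm.~2.5]{LMS}. For the Glauber chain, \cite[Thm.~2.4]{LMS} gives a bound of order $k\log k$ for tree motifs, but only if moving one neighbor of a node changes the conditional law of that node by less than $1/(2\Delta)$ in total variation. Here $\Delta$ is the maximum degree of $F$.\footnote{The contraction constant is printed in \cite{LMS} as a maximum over pairs of configurations. The path coupling proof needs the minimum, and we read it that way.} In a $d$-regular graph without four-cycles the change can be $1-1/d$, so the condition fails. Sparse networks are left open in \cite[Rem.~2.1]{LMS}, and they are the subject of this paper.

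\subsection{Our approach and contribution}

We prove the following.

\begin{itemize}
\item We bound the relaxation and mixing times of the Glauber chain for every tree motif and every network allowed in \cite[Thm.~2.4]{LMS}, with no contraction condition (Theorem \ref{thm:upper}). On a regular network the bound is polynomial in $k$, apart from a factor exponential in a parameter $w(F)$ that we call the \textit{folding width}.

\item We show that this factor is needed for \textit{every} tree motif, on every regular graph of degree at least three without four-cycles (Theorem \ref{thm:lower}). This characterizes the tree motifs that mix in polynomial time on all regular networks (Corollary \ref{cor:dichotomy}).

\item On the same graphs, we show that the mixing time for the $k$-chain is of order $k^{3}(k+t_G)$, where $t_G$ is the mixing time of the pivot chain (Theorem \ref{thm:chain}). The constants depend only on the degree.
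\end{itemize}

In a graph without four-cycles, a node of $F$ can move only when all its neighbors are at the same place. A path advances by passing such a fold from one end to the other. A branched motif must also retract its side branches, and the folding width measures the cost of doing so.

The usual passage from relaxation time to mixing time loses a factor of $k$. To avoid this loss for the $k$-chain, we lift it to the universal cover and split its state into a shape and a location. The shape relaxes $k$ times faster than the whole state, so for the shape we can afford the loss. The location is randomized by symmetry once the lift has traveled far enough.

\subsection{Background and related work}

Homomorphisms into a fixed graph $H$ are also called $H$-colorings. The closest earlier result is due to Dyer, Goldberg and Jerrum \cite{DGJ}. They proved that Glauber dynamics for $H$-colorings of the $k$-node path mixes in $O(k^{5})$ updates, and remarked that this is unlikely to be tight. For $H=K_3$ they found the order $k^{3}\log k$. Our Lemma \ref{lem:path} adapts their canonical paths, which slide the coloring along the path.

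For trees, Berger, Kenyon, Mossel and Peres \cite{BKMP} bounded relaxation times through the cut-width for the Ising model and for colorings with many colors. They treated hard constraints on complete $b$-ary trees by a recursion with a pinned parent. Proper colorings of trees were studied further in \cite{GJK,LM}. We use a recursion of the same kind, and our lower bound adapts the recursive majority cut of \cite{BKMP}. Lifts to the universal cover of a graph without four-cycles appear in \cite{CM}, and medians in that cover appear in \cite{TW}. Cut-width does not govern our problem: a star with three long legs has cut-width two and mixes exponentially slowly.

Polymer physics predicts both kinds of behavior. De Gennes argued that an entangled linear polymer relaxes in $k^{3}$ sweeps, which is $k^4$ updates \cite{dG71}, and that a star polymer needs a time exponential in its arm length \cite{dG75}. The coordinate in Lemma \ref{lem:slow} is taken from his picture. With its endpoints fixed, the lifted $k$-chain is closely related to the pair-flip model of Caha and Nagaj \cite{CN}. Spectral gaps were bounded by deleting peaks of Dyck words in \cite{BCMNS,CN,CS}, and we borrow this idea in Lemma \ref{lem:shape}. Other tools are credited where they are used.

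\subsection{Organization}

Section \ref{sec:main} defines the folding width and states the results. Section \ref{sec:ex} gives examples. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:chain} are proved in Appendices \ref{app:upper}, \ref{app:lower} and \ref{app:chain}, respectively.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Consider a reversible ergodic chain with at least two states and stationary law $\pi$. Its relaxation time $\trel$ is the inverse of its absolute spectral gap. Its mixing time $\tmix(\eps)$ is the first time at which it is within $\eps$ of $\pi$ in total variation from every initial state, and $\tmix=\tmix(1/4)$. We use the standard bounds \cite[\S4.5, \S12.2]{LPW}
\begin{equation}\label{eq:std}
\trel\le 3\,\tmix,\qquad \tmix(\eps)\le\Big\lceil \trel\log\frac{1}{\eps\,\pi_{\min}}\Big\rceil,\qquad \tmix(\eps)\le\lceil\log_2\eps^{-1}\rceil\,\tmix .
\end{equation}
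We also use the Efron--Stein inequality: the variance of a function of independent variables is at most the sum, over the variables, of the expected conditional variance given all the other variables. The letters $c,C$ denote positive constants that depend only on the degree $d$ and may change from line to line.

\section{Motif sampling and the Glauber chain}\label{sec:main}

\subsection{Random homomorphisms from tree motifs}

A \textit{network} $\G=([n],A,\alpha)$, $n\ge2$, consists of a nonnegative $n\times n$ matrix $A$ and a positive probability vector $\alpha$. As in \cite[Thm.~2.4]{LMS}, we assume throughout that $A(a,b)>0$ if and only if $A(b,a)>0$, and that these pairs form a connected non-bipartite graph. We call $\G$ \textit{regular} if $A$ is symmetric and $\sum_bA(a,b)\alpha(b)$ does not depend on $a$.

A \textit{tree motif} $F$ is a tree on $[k]$, $k\ge 2$, with oriented edges. The \textit{$k$-chain} is the path $1,2,\dots,k$. The target distribution is
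\[
\pi(\x)\ \propto\prod_{(u,v)\in E(F)}A(\x(u),\x(v))\prod_{v\in[k]}\alpha(\x(v)),\qquad \x:[k]\to[n],
\]
and the maps in its support are the \textit{homomorphisms} $F\to\G$.

\begin{dfn}[Glauber chain]
At each step a node $v\in[k]$ is chosen uniformly, and $\x(v)$ is redrawn from $\pi$ conditioned on the other coordinates.
\end{dfn}

For $S\subseteq[k]$, let $\Pi_S$ be conditional expectation given the coordinates outside $S$. Put $\nabla_vf=f-\Pi_vf$ and $\E(f)=\sum_v\|\nabla_vf\|^2$, with norms in $L^2(\pi)$. The Glauber kernel $Q=k^{-1}\sum_v\Pi_v$ is positive semidefinite. Hence $\trel/k$ is the best constant $\tau$ in the inequality $\Var f\le\tau\,\E(f)$.

\subsection{The folding width}

\begin{dfn}[Rank and folding width]
The \textit{rank} $W(T)$ of a rooted tree $T$ is $0$ if $T$ is a single node. Otherwise, list the subtrees at the children of the root so that $W(T_1)\ge\dots\ge W(T_m)$, and set
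\[
W(T)=\max_{1\le j\le m}\big(W(T_j)+j\big).
\]
The \textit{branches} of $F$ at a node $v$ are the components of $F-v$, each rooted at its neighbor of $v$. Let $W_1(v)\ge W_2(v)\ge\cdots$ be their ranks. The \textit{folding width} of $F$ is
\[
w(F)=\max_{v}\ \max_{3\le j\le\deg v}\big(W_j(v)+j-2\big),
\]
with $w(F)=0$ if $F$ is a path.
\end{dfn}

The rank is a variant of the register count of Sethi and Ullman \cite{SU}, in which a node with one child also costs one unit. The width ignores the two branches of highest rank at each node, because the motif can slide along them.

\subsection{Mixing of the Glauber chain}

A \textit{reference walk} for $\G$ is a reversible Markov kernel $P$ on $[n]$ with the same support as $A$. Let $\nu$ be its stationary law, $p$ its smallest positive entry, and $\gamma>0$ its absolute spectral gap. Let $\pi_P$ be the law of the stationary $P$-chain indexed by $F$: one node has law $\nu$, and each further node takes a $P$-step from its parent. Put
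\[
K=\frac{\max_\x \pi(\x)/\pi_P(\x)}{\min_\x \pi(\x)/\pi_P(\x)},
\]
where $\x$ ranges over homomorphisms. On a regular network we always take $P(a,b)\propto A(a,b)\alpha(b)$, and then $K=1$.

\begin{thm}[Mixing time for tree motifs]\label{thm:upper}
Let $F$ be a tree motif with $k$ nodes whose longest path has $L$ nodes. For every network $\G$ and reference walk $P$, the Glauber chain satisfies
\[
\trel\le K\Big(\frac3p\Big)^{w(F)+2}\,kL^2\Big(L+\frac1\gamma\Big),\qquad
\tmix(\eps)\le\Big\lceil\trel\,\log\frac{K}{\eps\,\nu_{\min}\,p^{k-1}}\Big\rceil .
\]
\end{thm}

\begin{rmk}[Irregular networks]
Suppose $A$ is symmetric, and let $\varphi>0$ be the Perron eigenvector of the matrix $(A(a,b)\alpha(b))$. For $P(a,b)\propto A(a,b)\alpha(b)\varphi(b)$ we have $\nu\propto\alpha\varphi^2$ and $\pi/\pi_P\propto\prod_v\varphi(\x(v))^{\deg v-2}$. If $F$ has $m$ leaves, this gives $K\le(\max\varphi/\min\varphi)^{2m-2}$. In particular $K$ is bounded uniformly in $k$ for the $k$-chain.
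\end{rmk}

By a \textit{square-free regular graph} we mean a finite, simple, connected, non-bipartite $d$-regular graph $G$ with $d\ge3$ and no four-cycle. We give it uniform node weights. Then $P$ is simple random walk, $p=1/d$, and $\pi$ is uniform.

\begin{thm}[Necessity of the folding width]\label{thm:lower}
For every tree motif $F$ and every square-free regular graph,
\[
\trel\ \ge\ \max\Big\{\frac14\,d^{\,w(F)/80},\ \frac{k}{2\gamma}\Big\}.
\]
\end{thm}

With $S=d^{\,w(F)}k/\gamma$, the two theorems give $\frac14S^{1/81}\le\trel\le2d^4S^4$ on these graphs. Together with \eqref{eq:std}, they also give the following.

\begin{cor}[Motifs that mix in polynomial time]\label{cor:dichotomy}
For a family of tree motifs, the following are equivalent.
\begin{enumerate}
\item[(i)] $w(F)=O(\log k)$.
\item[(ii)] On every fixed regular network, $\tmix$ is bounded by a polynomial in $k$.
\item[(iii)] On some square-free regular graph, $\tmix$ is bounded by a polynomial in $k$.
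\end{enumerate}
\end{cor}

For the $k$-chain we find the exact order. Let $t_G$ be the mixing time of simple random walk on $G$. By \cite[Thm.~2.5]{LMS}, it is also the mixing time of the pivot chain.

\begin{thm}[Sharp mixing time for the $k$-chain]\label{thm:chain}
For each $d\ge3$ there are $c,C>0$ such that, for every square-free regular graph $G$ of degree $d$ and every $k\ge2$, the Glauber chain for the $k$-chain satisfies
\[
c\,k^3(k+t_G)\ \le\ \tmix\ \le\ C\,k^3(k+t_G).
\]
\end{thm}

\begin{rmk}[Scope]
Theorem \ref{thm:chain} relies on the symmetry of the regular tree. For other fixed symmetric networks, Theorem \ref{thm:upper} gives the $k$-chain only the exponent $5$ of \cite{DGJ}. On irregular networks, $K$ can be exponential in the number of leaves of $F$, and we do not claim that this is optimal. Where the contraction condition holds, the bound of \cite{LMS} is better than ours.
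\end{rmk}

\section{Examples}\label{sec:ex}

\begin{ex}[Widths of some motifs]
A caterpillar of maximum degree $\Delta\ge2$ has width $\Delta-2$. The complete binary tree of height $h\ge2$ has width $2h-3$. So caterpillars of bounded degree and complete binary trees mix in polynomial time on every regular network. A star with three legs of $m$ nodes each has width $m=(k-1)/3$. Its mixing time on the Petersen graph is therefore $e^{\Theta(k)}$. \hfill$\blacktriangle$
\end{ex}

\begin{ex}[Motifs of bounded degree]
Let $m(F)$ be the largest $m$ such that $F$ contains a star with three legs of $m$ nodes. The rank of a branch lies between its height and $\Delta-1$ times its height. Hence $m(F)\le w(F)\le(\Delta-1)m(F)$. For bounded $\Delta$, three legs of superlogarithmic length are thus the only obstruction in Corollary \ref{cor:dichotomy}. \hfill$\blacktriangle$
\end{ex}

\begin{ex}[The $k$-chain]
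On a square-free regular graph with $n$ vertices, fixed degree and $\gamma$ bounded below, Theorem \ref{thm:chain} gives $\tmix=\Theta(k^4+k^3\log n)$. On a fixed square-free regular graph it gives $\tmix=\Theta(k^4)$. The latter also holds for the Metropolis update used in \cite{DGJ}, whose kernel on such a graph is $(1-d/n)I+(d/n)Q$. \hfill$\blacktriangle$
\end{ex}

\appendix

\section{Proof of the upper bound for tree motifs}\label{app:upper}

We cut $F$ into a path and rooted trees of rank at most $w(F)$, and prove a Poincar\'e inequality for each part.

\begin{lemma}\label{lem:spine}
$F$ contains a path $v_1,\dots,v_l$, $l\ge2$, with the following property. After the edges of the path are deleted, the component $T_i$ of each $v_i$, rooted at $v_i$, has rank at most $w(F)$.
\end{lemma}

\begin{proof}
Let each node choose an edge leading into a branch of highest rank. There are $k$ nodes and $k-1$ edges, so some edge is chosen by both of its ends. Extend this edge in both directions until leaves are reached, always entering a forward branch of highest rank.

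We claim that at each node of this path, the backward branch has highest rank. This holds at the ends of the initial edge. Suppose it holds at $u$, and let $u'$ be the next node. Rank strictly increases from a child subtree to its parent. So the backward branch at $u'$ outranks the backward branch at $u$. The latter has at least the rank of the branch at $u$ rooted at $u'$, which outranks all forward branches at $u'$. This proves the claim.

Thus at each interior node the path uses two branches of highest rank. The child subtrees of $T_i$ have ranks $W_3(v_i),W_4(v_i),\dots$, which gives $W(T_i)\le w(F)$.
\end{proof}

\begin{lemma}\label{lem:pinned}
Let $T$ be a rooted tree and $a\in[n]$. Let $\mu$ be the law of a $P$-chain indexed by $T$ whose root has an arbitrary law supported on $\{b:P(a,b)>0\}$. Then, with all quantities taken under $\mu$,
\[
\Var f\le(3/p)^{W(T)}\sum_{v\in T}\|\nabla_vf\|^2 .
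\]
\end{lemma}

\begin{proof}
We use induction on $T$. The case of one node is trivial. Let $r$ be the root, with children $u_1,\dots,u_m$ and subtrees $T_1,\dots,T_m$ in decreasing order of rank. Given $\x(r)=b$, the subtrees are independent and their roots have law $P(b,\cdot)$. Put $V_j=\|f-\Pi_{T_j}f\|^2$. The induction hypothesis and the Efron--Stein inequality give
\begin{equation}\label{eq:ind}
V_j\le(3/p)^{W(T_j)}\sum_{v\in T_j}\|\nabla_vf\|^2,\qquad \EE\Var(f\mid\x(r))\le\sum_jV_j .
\end{equation}

Let $\mathcal A_j$ be the event $\x(u_1)=\dots=\x(u_j)=a$. By reversibility $P(\x(r),a)\ge p$, so $\mathcal A_j$ has conditional probability at least $p^j$ given $\x(r)$. For $0\le j\le m$ let $g_j(b)=\EE[f\mid\x(r)=b,\mathcal A_j]$, regarded as a function of $\x(r)$.

The function $\Pi_{T_j}f$ does not depend on the coordinates in $T_j$, so $g_{j-1}=\EE[\Pi_{T_j}f\mid\x(r),\mathcal A_j]$. Jensen's inequality then gives $\|g_j-g_{j-1}\|^2\le p^{-j}V_j$. Given $\mathcal A_m$, the coordinates other than $\x(r)$ are independent of $\x(r)$. Hence $\EE[\Pi_rf\mid\x(r),\mathcal A_m]$ is a constant $g_*$, and in the same way $\|g_m-g_*\|^2\le p^{-m}\|\nabla_rf\|^2$. Cauchy--Schwarz with the weights $2^{-1},\dots,2^{-m},2^{-m}$ yields
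\[
\Var g_0\le\|g_0-g_*\|^2\le\sum_j(2/p)^jV_j+(2/p)^m\|\nabla_rf\|^2 .
\]
Now $\Var f=\EE\Var(f\mid\x(r))+\Var g_0$. We conclude by \eqref{eq:ind}, using $1+(2/p)^j\le(3/p)^j$, $W(T_j)+j\le W(T)$ and $m\le W(T)$.
\end{proof}

\begin{lemma}\label{lem:path}
For the $l$-chain with law $\pi_P$, $l\ge2$, we have $\Var f\le2p^{-2}l^2(l+1/\gamma)\,\E(f)$.
\end{lemma}

\begin{proof}
For a walk $y=(y_i)$ and $0\le j\le l$, define a walk $\sigma_jy$ indexed by $[l]$ by
\begin{equation}\label{eq:sigma}
(\sigma_jy)_i=y_i\quad(i\le j),\qquad(\sigma_jy)_i=y_{i-2}\quad(i>j).
\end{equation}
The walks $\sigma_{j-1}y$ and $\sigma_jy$ differ only at $j$. Therefore
\begin{equation}\label{eq:onestep}
|f(\sigma_jy)-f(\sigma_{j-1}y)|\le|\nabla_jf(\sigma_jy)|+|\nabla_jf(\sigma_{j-1}y)| .
\end{equation}
Let $(X_i)_{i\in\mathbb Z}$ be the stationary $P$-chain. We claim that
\begin{equation}\label{eq:density}
\PP(\sigma_jX=\x)\le p^{-2}\pi_P(\x).
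\end{equation}
For $j\in\{0,l\}$, the law of $\sigma_jX$ is $\pi_P$. For $1\le j\le l-2$, the event forces $\x(j+2)=\x(j)$, and deleting entries $j+1,j+2$ of $\x$ must give $(X_1,\dots,X_{l-2})$. This deletion removes two transition probabilities from the product $\pi_P(\x)$. For $j=l-1$, delete only the last entry. This proves \eqref{eq:density}.

By \eqref{eq:onestep} and \eqref{eq:density}, $f(\sigma_lX)-f(\sigma_0X)$ has $L^2$ norm at most $2p^{-1}\sqrt{l\,\E(f)}$. These two walks are windows of $X$ shifted by two. Shifting $l$ times gives
\begin{equation}\label{eq:shift}
\EE\big|f(X_1,\dots,X_l)-f(X_{2l+1},\dots,X_{3l})\big|^2\le4p^{-2}l^3\,\E(f).
\end{equation}
By the Markov property, the covariance of the two terms is at most $(1-\gamma)^{l+1}\Var f\le(1+l\gamma)^{-1}\Var f$. So the left side of \eqref{eq:shift} is at least $\frac{2l\gamma}{1+l\gamma}\Var f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
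First suppose $\pi=\pi_P$. Take the path of Lemma \ref{lem:spine}, let $\mathcal S$ be the $\sigma$-field of its coordinates, and put $V_i=\|f-\Pi_{T_i}f\|^2$. Given the coordinates outside $T_i$, the law on $T_i$ has the form required in Lemma \ref{lem:pinned}, with $a$ the image of a neighbor of $v_i$ on the path. Hence $\sum_iV_i\le(3/p)^{w(F)}\E(f)$.

The trees $T_i$ are independent given $\mathcal S$, so
\[
\EE\Var(f\mid\mathcal S)\le\sum_i\|f-\Pi_{T_i\setminus\{v_i\}}f\|^2\le\sum_iV_i .
\]
Let $h=\EE[f\mid\mathcal S]$, a function on the $l$-chain. The function $\EE[\Pi_{T_i}f\mid\mathcal S]$ does not depend on $\x(v_i)$, and its squared distance from $h$ is at most $V_i$. So $\|\nabla_ih\|^2\le V_i$ on the $l$-chain. Applying Lemma \ref{lem:path} to $h$, we get
\[
\Var f\le\big(1+2p^{-2}L^2(L+1/\gamma)\big)\sum_iV_i\le(3/p)^{w(F)+2}L^2(L+1/\gamma)\,\E(f).
\]

For general $\pi$ we use the perturbation argument of Holley and Stroock \cite{HS}. Each of $\Var f$ and $\|\nabla_vf\|^2$ is the minimum of $\EE(f-g)^2$ over a class of functions $g$ that is the same for $\pi$ and $\pi_P$. Passing from $\pi_P$ to $\pi$ therefore costs at most the factor $K$. The bound on $\tmix(\eps)$ follows from \eqref{eq:std} and $\pi_{\min}\ge\nu_{\min}p^{k-1}/K$.
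\end{proof}

\section{Proof of the lower bound for tree motifs}\label{app:lower}

\subsection{The universal cover}

From now on $G$ is a square-free regular graph, $q=d-1$, and $\rho=2\sqrt q/d<1$. Let $\TT$ be the $d$-regular tree, with a base vertex $o$, automorphism group $\Gamma$, and covering map $\pr:\TT\to G$. A \textit{half-tree} is a component of $\TT$ with one edge removed.

A homomorphism $\x:F\to G$ has a lift $\z:F\to\TT$, unique up to deck transformations. We call the $\Gamma$-orbit of $\z$ the \textit{shape} of $\x$ and of $\z$. Under $\pi$, each $\x(v)$ is uniform. Given $\x(v)$ and a lift of it, $\z$ is uniform among the homomorphisms with that value at $v$.

Distinct vertices of $G$ have at most one common neighbor. So a Glauber update at $v$ does nothing unless all neighbors of $v$ have the same image, and in that case it moves $v$ to a uniform neighbor of this image. The condition holds for $\x$ if and only if it holds for $\z$. The same rule therefore defines a chain $(\z_t)$ on $\TT$ that projects to the Glauber chain $(\x_t)$ and whose kernel commutes with $\Gamma$.

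Simple random walk $(X_i)$ on $\TT$ moves away from its starting point with probability at least $q/d$ at each step. For $\theta\ge0$ this gives
\begin{equation}\label{eq:mgf}
\EE\,e^{-\theta\dist(X_0,X_m)}\le\beta(\theta)^m,\qquad\beta(\theta)=(qe^{-\theta}+e^{\theta})/d .
\end{equation}
Note that $\beta(\theta)=\rho$ when $e^\theta=\sqrt q$.

\subsection{Recursive medians}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\varphi$ be a normalized eigenfunction of $P$ whose eigenvalue $\lambda$ has $|\lambda|=1-\gamma$. For a leaf $u$ of $F$, the function $f=\varphi(\x(u))$ has variance $1$ and $\E(f)=1-\lambda^2\le2\gamma$. Hence $\trel\ge k/(2\gamma)$.

Now let $w=w(F)\ge1$, attained at a node $v$ and an index $j\ge3$. Root $F$ at $v$ and keep the $j$ branches of highest rank. Inside each kept subtree $T$ with more than one node, keep the $j'$ child subtrees of highest rank, where $j'$ attains the maximum defining $W(T)$. Continue down to the leaves of $F$. By induction, along any kept path from $v$ to a leaf, the numbers of kept children add up to at least $w+2$. At each non-leaf with an even number of kept children, discard one child and its descendants. In the resulting tree $F'$, every non-leaf has an odd number of children, $v$ has at least three, and the above sums are at least $w/2+1$.

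An odd number of vertices of $\TT$, counted with multiplicity, has a unique \textit{median}. It lies in a half-tree exactly when a majority of them do. Put $M(u)=\z(u)$ if $u$ is a leaf of $F'$. Otherwise let $M(u)$ be the median of the values of $M$ at the children of $u$ in $F'$. This construction commutes with $\Gamma$. So $\pr M(v)$ is a function of $\x$. Given its distance from $\z(v)$, the vertex $M(v)$ is uniform on a sphere, and it follows that $\pr M(v)$ is uniform on $G$ under $\pi$.

We bound the probability that $M(v)$ changes in a stationary step. Only an update at a leaf $u$ of $F'$ can change it. Let $v=u_0,\dots,u_h$ be the ancestors of $u$, with $j_0,\dots,j_h$ children in $F'$. Let $y,y'$ be the old and new positions of $u$. If $M(v)$ changes, some edge $e$ of $\TT$ separates its two values. The side of $e$ containing $M(v)$ is a recursive majority of the sides containing the leaves. So $e$ is one of the two edges joining $\z(u_h)$ to $y$ and $y'$. Moreover, for every $i$, the edge $e$ splits evenly the values of $M$ at the $j_i-1$ children of $u_i$ off the path to $u$.

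Condition on $\z(u_0),\dots,\z(u_h),y,y'$, and fix one of the two edges $e$. The values of $M$ at the off-path children are independent. The law of such a value at a child of $u_i$ is invariant under the stabilizer of $\z(u_i)$. So $e$ separates it from $\z(u_i)$ with probability at most $d^{-1}q^{-\delta_i}$, where $\delta_i$ is the distance from $\z(u_i)$ to the nearer end of $e$.

This gives two estimates. First, Chernoff's bound $\PP(\mathrm{Bin}(2s,1/d)\ge s)\le\rho^{2s}$ shows that all the splits are even with probability at most $\rho^{\sum_i(j_i-1)}$. Second, since $j_0\ge3$, Markov's inequality shows that the split at $u_0$ is even with probability at most
\[
2d^{-1}q^{-\delta_0}\le2q^{-\dist(\z(u_0),\z(u_h))}.
\]
By \eqref{eq:mgf}, this has mean at most $2\rho^h$. Taking the geometric mean of the two estimates and adding over the two edges, we find
\[
\PP(M(v)\text{ changes}\mid u\text{ is updated})\le2\sqrt2\,\rho^{(\sum_ij_i-1)/2}\le2\sqrt2\,\rho^{w/4}.
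\]

The functions $f_a=\mathbf 1(\pr M(v)=a)$ satisfy $\sum_a\Var f_a=1-1/n\ge3/4$. The last display gives $\sum_a\langle f_a,(I-Q)f_a\rangle\le2\sqrt2\,\rho^{w/4}$. Hence $\trel\ge\frac14\rho^{-w/4}$. Finally $\rho^{-1}\ge d^{1/20}$. This is checked directly for $d=3,4$, and follows from $\rho^{-1}\ge\sqrt d/2$ for $d\ge5$.
\end{proof}

\section{Proof of the sharp mixing time for the $k$-chain}\label{app:chain}

In this appendix $F$ is the $k$-chain. For the lifted chain started from $\x_0\sim\pi$, put
\[
D_t=\dist(\z_0(1),\z_t(1)).
\]
Given $\z_0(1)$, the law of the trajectory is invariant under the stabilizer of $\z_0(1)$. Thus $D_t$ is independent of $\x_0(1)$, and given both, $\z_t(1)$ is uniform on the sphere of radius $D_t$ about $\z_0(1)$. We refer to this as \textit{radial symmetry}.

\subsection{Relaxation of the shape}

\begin{lemma}\label{lem:shape}
If $f$ depends only on the shape, then $\Var f\le Ck^2\,\E(f)$.
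\end{lemma}

\begin{proof}
\textit{Step 1: independent loops.} Fix an end of $\TT$. Each vertex has one upper neighbor, toward this end, and $q$ lower neighbors, which we label by $[q]$. Let $X_1=o,X_2,\dots$ be the walk that steps up with probability $q/d$ and to each lower neighbor with probability $1/(dq)$. The probability of a finite path is its simple random walk probability times $q^{h}$, where $h$ is the height of its endpoint above $o$. The function $q^h$ is harmonic on $\TT$, so it has mean $1$ on each sphere about $o$. The paths from $o$ of a given shape have endpoints equidistributed on a sphere. Hence the shape of $(X_1,\dots,X_k)$ has the stationary law. We write $f(X)$ for $f(X_1,\dots,X_k)$.

Let $o=o_0,o_1,\dots$ be the upward ray. After first reaching $o_j$, the walk makes a loop below $o_j$ and then steps to $o_{j+1}$. Record this loop as a Dyck word $\Lambda_j$, with an opening bracket colored by its label for each down-step and a closing bracket for each up-step. The $\Lambda_j$ are i.i.d., and $f(X)$ is a function of $\Lambda_0,\dots,\Lambda_{k-2}$. Each colored word with $m$ pairs of brackets has probability $(q/d)d^{-2m}$. So the probability of having $m$ pairs is
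\[
s_m=\frac qd\,\frac1{m+1}\binom{2m}m\Big(\frac q{d^2}\Big)^m,\qquad\text{and}\qquad s_{m+1}\le\rho^2s_m .
\]

\textit{Step 2: a Poincar\'e inequality for one loop.} Luczak and Winkler \cite{LW} proved that there is an increasing random sequence of rooted subtrees of the infinite binary tree whose $m$th term is uniform among the rooted subtrees with $m$ nodes. Encode a binary tree by the word ``(left subtree) right subtree''. Removing a childless node then deletes an adjacent pair ``()''. We obtain a random rule that deletes one such pair and maps the uniform Dyck word with $m$ pairs to the uniform Dyck word with $m-1$ pairs. Applied without regard to colors, it does the same for colored words.

Let $\Lambda'$ be the result of applying this rule to a loop $\Lambda$, with $\Lambda'=\Lambda$ if $\Lambda$ is empty. Since $s_{m+1}\le s_m$, the law of $\Lambda'$ is at most twice that of $\Lambda$. For a bounded function $g$, let $b_m^2=\EE[(g(\Lambda)-g(\Lambda'))^2\mid m\text{ pairs}]$. Iterating the rule shows that, given $m$ pairs, $g(\Lambda)-g(\emptyset)$ has $L^2$ norm at most $b_1+\dots+b_m$. By Young's convolution inequality,
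\begin{equation}\label{eq:hardy}
\Var g(\Lambda)\le\sum_m\Big(\sum_{i=1}^m\rho^{m-i}\sqrt{s_i}\,b_i\Big)^2\le(1-\rho)^{-2}\,\EE(g(\Lambda)-g(\Lambda'))^2 .
\end{equation}

\textit{Step 3: moving a fold to the end.} Fix $j$, and let $X'$ be the walk obtained by replacing $\Lambda_j$ with $\Lambda_j'$. If its first $k$ entries differ from those of $X$, then $X'$ arises by deleting $X_i,X_{i+1}$ for some $2\le i\le k$ with $X_{i+1}=X_{i-1}$. Use \eqref{eq:sigma} with $l=k$. The walk $\sigma_iX'$ differs from $(X_1,\dots,X_k)$ only at $i$, and $\sigma_kX'=(X'_1,\dots,X'_k)$. Whatever the value of $i$, \eqref{eq:onestep} gives
\[
|f(X)-f(X')|\le\sum_{u=2}^k\big(|\nabla_uf(X)|+|\nabla_uf(\sigma_uX')|\big)+\sum_{u=3}^k|\nabla_uf(\sigma_{u-1}X')| .
\]
Each $\nabla_uf$ depends only on the shape. For $u\ge2$, the shape of $\sigma_uX'$ is determined by that of $(X_1',\dots,X_k')$, whose law is at most twice the stationary law. By \eqref{eq:density}, the shape of $\sigma_uX'$ therefore has law at most $2d^2$ times the stationary law. Cauchy--Schwarz gives $\EE(f(X)-f(X'))^2\le Ck\,\E(f)$. The lemma follows from \eqref{eq:hardy} and the Efron--Stein inequality over the $k-1$ loops.
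\end{proof}

\subsection{Displacement in the cover}

The next two lemmas show that the lift needs about $k^4$ steps to travel a distance $k$.

\begin{lemma}\label{lem:fast}
For $0<\theta\le1/4$ and $t\ge0$,
\[
\EE\,e^{-\theta D_t}\le\exp\Big(-\frac{t}{2d^2k^3(k+12/\theta)}\Big).
\]
\end{lemma}

\begin{proof}
The kernel $e^{-\theta\dist(y,y')}$ is positive semidefinite on $\TT$, as in Haagerup \cite{Haa}. Indeed, it is the covariance of the symmetric $\pm1$-valued Markov chain indexed by $\TT$ with edge correlation $e^{-\theta}$. So there is a real Hilbert space $\mathcal H$, spanned by vectors $\psi(y)$ with these inner products, on which $\Gamma$ acts isometrically by $g\psi(y)=\psi(gy)$.

Consider first the equivariant maps $u:\TT\to\mathcal H$, with inner product $\langle u(o),u'(o)\rangle$. Averaging over neighbors defines an operator $P$ on this space. It is self-adjoint because every edge is reversed by some automorphism. The vector $\psi$ is cyclic for $P$. To see this, note that $u(o)$ is fixed by the stabilizer of $o$. By averaging, it can be approximated by finite radial combinations of the $\psi(y)$, and each of these is the value at $o$ of a polynomial in $P$ applied to $\psi$. By \eqref{eq:mgf}, $\langle\psi,P^m\psi\rangle\le\beta(\theta)^m$ for all $m$. The spectral theorem now gives
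\[
\|P\|\le\beta(\theta)\le1-\theta/3+\theta^2\le1-\theta/12 .
\]

Next consider the equivariant maps $\Phi$ from homomorphisms $F\to\TT$ to $\mathcal H$, with inner product $\EE_\pi\langle\Phi(\z),\Phi'(\z)\rangle$. This expectation can be computed with any one node pinned at $o$. Pinning a node other than $v$ shows that the update operator $\Pi_v$ is an orthogonal projection.

The proof of \eqref{eq:shift} applies to $\Phi$ and simple random walk $X$ on $\TT$, with $l=k$, because the $\mathcal H$-norm of $\nabla_j\Phi(\z)$ depends only on the shape. Also
\[
\EE\big\langle\Phi(X_1,\dots,X_k),\Phi(X_{2k+1},\dots,X_{3k})\big\rangle=\langle u,P^{k+1}u'\rangle\le(1-\theta/12)^{k+1}\|\Phi\|^2,
\]
where $u(y)$ and $u'(y)$ are the averages of $\Phi$ over $\{\z(k)=y\}$ and $\{\z(1)=y\}$. As in Lemma \ref{lem:path}, we obtain $\|\Phi\|^2\le2d^2k^2(k+12/\theta)\,\E(\Phi)$. So on this space the positive operator $Q$ has norm at most $1-1/(2d^2k^3(k+12/\theta))$. Finally, $\Phi(\z)=\psi(\z(1))$ is a unit vector with $\langle\Phi,Q^t\Phi\rangle=\EE\,e^{-\theta D_t}$.
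\end{proof}

\begin{lemma}\label{lem:slow}
For each $0<\eps\le1/24$ there is $k_0=k_0(d,\eps)$ such that $\EE D_t\le C\eps k$ whenever $k\ge k_0$ and $t\le\eps^2k^4$. Moreover, $\EE D_t\le C(k+t/k^3)$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
The second claim follows from the first because $\EE D_t$ is subadditive in $t$. For small $k$ it follows from $D_t\le2t$. We prove the first claim, taking $k$ large.

Call the geodesic from $\z(1)$ to $\z(k)$ the \textit{tube}, and let $\ell(\x)$ be its length. Put $U(\x)=k^{-1}\sum_i\dist(\z(1),\z(i))$. Define a position along the tube by $\chi_0=0$ and
\[
\chi_{s+1}-\chi_s=\mathbf 1\big(\x_{s+1}(1)\ne\x_s(1)\big)\,\big(\ell(\x_s)-\ell(\x_{s+1})\big).
\]
The process $m_s=\chi_s+U(\x_s)$ has increments $\kappa(\x_s,\x_{s+1})$, where $\kappa$ is antisymmetric and $|\kappa|\le4$.

An update at a node other than $1$ has $|\kappa|\le2/k$. For an update at node $1$, let $J$ be the last index with $\z(J)=\z(2)$. If $i>J$, then $\z(i)$ and $\z(k)$ lie in the same component of $\TT-\z(2)$, so $\dist(\z(1),\z(i))$ and $\ell$ change by the same amount. Hence $|\kappa|\le4J/k$. By \eqref{eq:mgf}, $\PP(J=j)\le\rho^{j-2}$. Therefore $\EE\kappa^2\le C/k^2$.

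We use the forward--backward martingale decomposition \cite{LZ,NPSS}. Let $g(\x)=\sum_{\x'}Q(\x,\x')\kappa(\x,\x')$. Let $Y$ and $Y'$ be the processes whose increments from time $s$ to $s+1$ are $\kappa(\x_s,\x_{s+1})-g(\x_s)$ and $\kappa(\x_{s+1},\x_s)-g(\x_{s+1})$. Then $Y$ is a martingale. By reversibility, the increments of $Y'$ are martingale differences in reversed time. Each process has total variance at most $Ct/k^2$ on $[0,t]$. Writing $\Delta$ for the increment over any time interval, we have
\begin{equation}\label{eq:LZ}
2\Delta m=\Delta Y-\Delta Y'-\Delta g(\x).
\end{equation}

Call $\x$ \textit{typical} if $|\dist(\z(1),\z(i))-(1-2/d)\,i|\le k^{2/3}$ for all $i$. Under $\pi$, these distances differ from sums of i.i.d.\ signs with mean $1-2/d$ by at most twice the number of visits to $\z(1)$, which has a geometric tail. By Hoeffding's inequality, $\x$ is atypical with probability at most $Ce^{-ck^{1/3}}$. Since $D_t\le2t\le 2k^4$, we may restrict to the event that $\x_0,\dots,\x_t$ are all typical. On this event $\ell\ge k/4$ throughout, and $U$ varies by at most $2k^{2/3}$.

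Let $r=\lfloor\eps k\rfloor\ge3$. Cut $[0,t]$ into pieces, completing a piece as soon as $\chi$ has moved by at least $r$ since the piece began. Let $N$ be the number of completed pieces. By \eqref{eq:LZ}, on each of them $|\Delta Y|\ge r/2$ or $|\Delta Y'|\ge r/2$. Consider the successive stopping times at which $Y$ has moved by at least $r/4$ since the previous one. Their expected number is at most $16/r^2$ times the total variance, and every interval $(s,s']$ with $|\Delta Y|\ge r/2$ contains one. The same holds for $Y'$ in reversed time. So the expectation of $N$ on the typical event is at most $Ct/(k^2r^2)\le C$.

Finally, consider a piece that begins at time $s_0$. During it, $|\chi_s-\chi_{s_0}|\le2r$. Let $y$ be the point of the tube at distance $3r$ from $\z_{s_0}(1)$. We claim that $y$ stays on the tube during the piece, with
\[
\dist(\z_s(1),y)=3r-(\chi_s-\chi_{s_0})\in[r,5r].
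\]
Suppose this holds at time $s$. Since $\ell\ge6r$, both endpoints are at distance at least $3$ from $y$. An update moves an endpoint by at most $2$, so it stays in its component of $\TT-y$. Thus $y$ remains on the tube, and a move of $\z(1)$ changes $\dist(\z(1),y)$ and $\ell$ equally. The claim follows by induction. So $\z(1)$ is displaced by at most $8r$ in each piece, and $D_t\le8r(N+1)$.
\end{proof}

\subsection{Non-backtracking walks}

Let $B$ be the transition matrix of the non-backtracking walk on the directed edges of $G$. It preserves the uniform law. Let $\delta_B(r)$ be its worst-case total variation distance from uniform at time $r$. The following auxiliary lemma adapts the maximal function argument of Basu, Hermon and Peres \cite{BHP}.

\begin{lemma}\label{lem:nb}
Let $m\ge0$ be an integer and let $\eta>0$. Suppose there is a random integer $\tau\ge0$ with $\PP(\tau>m)\le\eta$ such that, for each $y\in\TT$, a uniform point at distance $\tau$ from $y$ projects to a law within $\eta$ of uniform on $G$. Then for all $r\ge1$,
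\[
\delta_B(m+r)\le C\big(\eta+(\gamma r)^{-1/2}\big).
\]
In particular, $\delta_B(R)\le1/16$ for some $R\le Ct_G$.
\end{lemma}

\begin{proof}
Lubetzky and Peres \cite[Prop.~3.1]{LP} proved that, on functions of mean zero, $B$ is unitarily similar to a direct sum of scalars $\pm1/q$ and $2\times2$ upper triangular blocks. There is one block for each eigenvalue $\lambda\ne1$ of $P$. Its diagonal entries are the roots of $q\zeta^2-d\lambda\zeta+1=0$, and its off-diagonal entry has modulus at most $2$.

If $|\lambda|\le\rho$, the roots have modulus $q^{-1/2}$. Otherwise they are real with modulus at most $|\lambda|$, since the polynomial equals $1-\lambda^2>0$ at $\zeta=\lambda$. So for $|\lambda|\le(1+\rho)/2$, the $s$th power of the block has norm at most $Ce^{-cs}$. For larger $|\lambda|$ the roots differ by at least $c$, and the block is diagonalized by a matrix of condition number at most $C$. Since $|\zeta^s(1-\zeta^2)|\le2/s$ on $[-1,1]$, we get, on functions of mean zero and for $s\ge1$,
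\[
\|B^s\|\le Ce^{-c\gamma s},\qquad\|B^s-B^{s+2}\|\le C/s .
\]

Let $f$ be the centered indicator of a set of directed edges, and let $f^*=\sup_{s\ge r}|B^sf|\le1$. Since $B^sf\to0$, we have $(f^*)^2\le\sum_{s\ge r}|(B^sf)^2-(B^{s+2}f)^2|$. By Cauchy--Schwarz under the uniform law,
\[
\|f^*\|_2^2\le\sum_{s\ge r}Cs^{-1}e^{-c\gamma s}\le C/(\gamma r).
\]
Let $g(a)$ be the maximum of $f^*$ over the edges with tail $a$. Its mean over the vertices is at most $d\|f^*\|_2$.

Run the non-backtracking walk $(e_s)$ from a given edge $e$, independently of $\tau$. The Markov property at $\tau$ gives $|B^{m+r}f(e)|\le\eta+\EE\,g(\text{tail of }e_\tau)$. If $e_0$ were instead uniform among the $d$ edges with the same tail as $e$, the tail of $e_\tau$ would be within $\eta$ of uniform. Conditioning on $e_0=e$ costs a factor $d$. Hence $|B^{m+r}f(e)|\le\eta+d(\eta+d\|f^*\|_2)$, which is the first claim.

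For the second, take $\eta$ to be a small constant and $m=\lceil\log_2\eta^{-1}\rceil t_G$. Let $\tau$ be the distance reached by simple random walk on $\TT$ at time $m$, and take $r=\lceil C/\gamma\rceil$ with $C$ large. By \eqref{eq:std}, the hypothesis holds and $1/\gamma\le3t_G$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:chain}]
The shape of $\x_t$ is a reversible Markov chain, because the lifted kernel commutes with $\Gamma$. By Lemma \ref{lem:shape}, its relaxation time is at most $Ck^3$. Each shape has stationary probability at least $d^{-k}$. By \eqref{eq:std}, there is $t_1\le Ck^4$ such that, from any initial state, the shape is within $1/16$ of stationarity at all times $t\ge t_1$.

Take $R\le Ct_G$ with $\delta_B(R)\le1/16$. Lemma \ref{lem:fast} with $\theta=1/(R+2k)$ gives $t_2\le Ck^3(k+R)$ such that $\PP(D_{t_2}<R+2k)\le1/16$. Start from an arbitrary state, and write $\z=\z_{t_1}$ and $\z'=\z_{t_1+t_2}$. The conditional law of $\dist(\z(1),\z'(1))$ given $\z$ depends only on the shape of $\z$. So the event $\mathcal A=\{\dist(\z(1),\z'(1))\ge R+2k\}$ has probability at least $7/8$.

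On $\mathcal A$, the images of $\z$ and $\z'$ are disjoint subtrees. They are joined by a geodesic with directed edges $e_0,\dots,e_r$, where $r\ge R$. Condition on $\z$, on $\mathcal A$ and on $e_0$. Let $\Gamma'$ be the group of automorphisms fixing every vertex outside the half-tree ahead of $e_0$. It fixes $\z$ and preserves the conditioning, so the conditional law of $\z'$ is $\Gamma'$-invariant. Condition further on the $\Gamma'$-orbit of $\z'$. This orbit is finite, and it determines $r$ and the $\Gamma$-orbit $O$ of the pair $(e_r,\z')$.

Now $e_r$ is uniform among the edges reached from $e_0$ in $r$ non-backtracking steps. Given $e_r$, the map $\z'$ is uniform among the maps with $(e_r,\z')\in O$. This is because $\z'$ takes values in the half-tree ahead of $e_r$, all of whose root-fixing automorphisms are induced by $\Gamma'$. Hence $\x_{t_1+t_2}$ has conditional law $B^r(\pr e_0,\cdot)\,\mathcal K_O$. Here the kernel $\mathcal K_O$ lifts a directed edge of $G$, completes it to a uniformly random pair in $O$, and projects the second member of the pair.

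The kernel $\mathcal K_O$ maps the uniform law to $\pi$ conditioned on the shape prescribed by $O$. Indeed, consider the finite set of pairs in $O$ modulo deck transformations. Deck transformations act freely on the vertices of $\TT$. So this set maps with fibers of constant size onto the directed edges of $G$, and also onto the homomorphisms $F\to G$ of that shape.

Thus on $\mathcal A$ the conditional law of $\x_{t_1+t_2}$ is within $\delta_B(R)$ of $\pi$ conditioned on the shape of $\z'$. Averaging, the law of $\x_{t_1+t_2}$ is within
\[
\PP(\mathcal A^c)+\delta_B(R)+\tfrac1{16}\le\tfrac14
\]
of $\pi$, where the term $1/16$ accounts for the law of the shape. So $\tmix\le t_1+t_2\le Ck^3(k+t_G)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:chain}]
We first show that
\begin{equation}\label{eq:rellower}
\trel\ge c\,k^3(k+1/\gamma).
\end{equation}
We use that $\trel\ge1$, and that $\trel\ge t$ whenever some centered $f\ne0$ has $\langle f,Q^tf\rangle\ge\|f\|^2/2$.

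Let $\omega$ be a constant flow around a cycle of $G$, viewed as an antisymmetric function on directed edges and scaled to have mean square $1$. Then $\sum_b\omega(a,b)=0$ for every $a$, and consequently $B\omega=\omega/q$. The function $f(\x)=\sum_{i<k}\omega(\x(i),\x(i+1))$ is a sum of martingale differences under $\pi$. So it has mean $0$ and variance $k-1$. On $\TT$, the lift of $\omega$ is the gradient of a function $h$, and $f(\x)=h(\z(k))-h(\z(1))$.

The sum of $\omega$ over $r$ consecutive edges of a stationary non-backtracking walk has second moment at most $r(1+2\sum_{j\ge1}q^{-j})\le3r$. By radial symmetry, $\EE(h(\z_t(1))-h(\z_0(1)))^2\le3\,\EE D_t$. The same holds at node $k$, by reflecting the motif. Hence $\EE(f(\x_t)-f(\x_0))^2\le12\,\EE D_t$. Choose $\eps$ small in Lemma \ref{lem:slow} and put $t=\lfloor\eps^2k^4\rfloor$. For large $k$ the last bound is at most $k-1$, which means that $\langle f,Q^tf\rangle\ge\|f\|^2/2$. So $\trel\ge ck^4$.

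Next let $\varphi$ be a normalized eigenfunction of $P$ whose eigenvalue has $|\lambda|=1-\gamma$. Averaging its lift over spheres of radius $r$ multiplies it by a number of modulus at most $1$. Write this number as $\xi_r$ if $\lambda\ge0$, and as $(-1)^r\xi_r$ if $\lambda<0$. Then $\xi_0=1$, $\xi_1=1-\gamma$, and $d(1-\gamma)\xi_r=q\xi_{r+1}+\xi_{r-1}$ for $r\ge1$. Equivalently,
\[
q(\xi_r-\xi_{r+1})=(\xi_{r-1}-\xi_r)+d\gamma\,\xi_r .
\]
Since $d\ge3$, induction gives $\xi_r-\xi_{r+1}\le3\gamma$. The distance $D_t$ is even. So for $f(\x)=\varphi(\x(1))$, radial symmetry and Lemma \ref{lem:slow} give
\[
\langle f,Q^tf\rangle=\EE\,\xi_{D_t}\ge1-C\gamma(k+t/k^3).
\]
If $\gamma k$ is below a small constant, this yields $\trel\ge ck^3/\gamma$. Otherwise the same bound follows from $\trel\ge ck^4$. This proves \eqref{eq:rellower}.

Finally, let $\eta$ be a small constant and let $t=\tmix(\eta)\le C\tmix$. Start the chain from $\pi$ conditioned on any value of $\x_0(1)$. Then $\x_t(1)$ is within $\eta$ of uniform. By radial symmetry and Markov's inequality, Lemma \ref{lem:nb} applies with $\tau=D_t$ and $m=\lceil\EE D_t/\eta\rceil$. With Lemma \ref{lem:slow}, it gives $\delta_B(R)\le1/8$ for some
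\[
1\le R\le C(k+\tmix/k^3+1/\gamma).
\]
By \eqref{eq:mgf}, simple random walk on $\TT$ is at distance at least $R$ at time $CR$ with probability at least $7/8$. Given that distance, its projection is the position of a non-backtracking walk. So $t_G\le CR$. By \eqref{eq:rellower} and \eqref{eq:std}, we also have $k+1/\gamma\le C\tmix/k^3$. Together these give $k+t_G\le C\tmix/k^3$.
\end{proof}

\end{document}
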